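\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\vw}{\mathbf w}\newcommand{\vu}{\mathbf u}\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}\newcommand{\ve}{\mathbf e}\newcommand{\vr}{\mathbf r}
\newcommand{\vm}{\mathbf m}\newcommand{\vq}{\mathbf q}\newcommand{\vh}{\mathbf h}
\newcommand{\vg}{\mathbf g}\newcommand{\vf}{\mathbf f}\newcommand{\vphi}{\bm\phi}
\newcommand{\vzeta}{\bm\zeta}\newcommand{\vnu}{\bm\nu}\newcommand{\vom}{\bm\omega}
\newcommand{\tw}{\tilde{\mathbf w}}\newcommand{\ta}{\tilde{\mathbf a}}
\newcommand{\tphi}{\tilde{\bm\phi}}\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\mD}{\bm\Delta}\newcommand{\eye}{\mathbf I}\newcommand{\eps}{\varepsilon}
\newcommand{\TrQ}{\mathrm{Tr}(\mathbf Q)}\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cY}{\mathcal Y}\newcommand{\cL}{\mathcal L}\newcommand{\Eb}{\overline E}
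\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{The Exact Tracking Cost of Single-Bit Diffusion Over Distributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks that track a parameter vector of length $M$ while each node broadcasts one bit per iteration. The existing mean-square analysis of single-bit diffusion treats the construction error as Gaussian and ends in an implicit equation. For small step sizes and a confidence parameter close to one, we remove these approximations. We prove stability and give explicit steady-state and tracking formulas whose error terms are uniform in $M$. We then find the best performance of any single-bit protocol. For long filters and a slow random walk, node $k$ loses at least as much as the centralized Kalman filter would lose from a delay of $(1-\gamma_k)M/(2\ln2)$ iterations, where $\gamma_k$ is the node's share of the total signal-to-noise ratio. On fully connected networks, a modified diffusion strategy attains this bound at all nodes simultaneously. On every connected network of $N$ nodes, a delay of $O(M\log N)$ is achievable.
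\end{abstract}

\begin{IEEEkeywords}
Single-bit diffusion, distributed network, tracking performance, converse bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{iffusion} strategies estimate a common parameter by alternating local least-mean-square (LMS) steps with exchanges among neighbors \cite{lopes}. Each exchange carries $M$ real numbers. Sayin and Kozat \cite{sk13,sk14} replaced them with one bit, the sign of a random projection, from which the neighbors adaptively construct the sender's estimate.

The main result of \cite{sk14} is a variance recursion for the transient, steady-state and tracking behavior of this strategy. It agrees with simulations, but it is approximate. It delays one update, gives each node an independent projection, applies Price's theorem to a non-Gaussian error, and assigns that error the same variance at all nodes. Its steady state is defined by an implicit system of dimension $(2MN)^2$. It also leaves open how well a network can do with one bit.

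Later work gives rigorous guarantees for other compressors. Convergence with compressed gossip is proved in \cite{choco}, and error feedback is combined with exact diffusion in \cite{ced}. In \cite{actc}, the steady-state error is bounded by the uncompressed error plus a compression loss. Differential error feedback \cite{def} matches uncompressed diffusion to first order in the step size, using variable-length messages of bounded average length. In \cite{gan}, the tracking error is bounded for dependent regressors and unbiased compressors. These results are guarantees for particular algorithms and do not identify the smallest possible loss.

Single-bit estimation has also been studied in other settings. Examples are the sign-of-innovations filter \cite{soi}, the $\pi/2$ loss in mean estimation \cite{kd}, and first-order efficient identification of a constant parameter \cite{liu}. Rate--distortion limits for tracking are studied in \cite{khina} for one observer, and in \cite{ceo} for isolated observers with fixed Gaussian observation channels and long blocks. Our nodes interact, have private random regressors, and send one bit for each scalar observation. We know of no earlier exact result in this setting.

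Our contributions are as follows. 1) We analyze the unmodified strategy of \cite{sk14} without approximation and reduce its steady-state and tracking performance to an $N\times N$ linear equation (Theorem 1). 2) We change its adaptation step so that construction errors do not accumulate, and compute the resulting tracking error to second order (Theorem 2). 3) We prove a lower bound for all single-bit protocols, attain it with the exact constant on fully connected networks, and come within a factor $O(\log N)$ of it for identical nodes on every connected network (Theorem 3, the main result).

Sections II and III describe the network and the strategies. Section IV derives the error recursions, and Section V gives the replacement for Price's theorem. Sections VI and VII contain the theorems, and Section VIII concludes.

{\bf Notation:} Bold letters are vectors or matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. For a random sequence we write
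\[
\Eb[Y]=\limsup_{T\to\infty}\frac1T\sum_{t<T}E[Y_t],\qquad \av{Y}_p=\big(\Eb\|Y\|^p\big)^{1/p}.
\]
A statement $\Eb[Y]=A+O(B)$ also applies to the lower limit. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ when also $B\lesssim A$. Terms with negative time index are zero.

\section{Distributed Network}
A connected undirected graph has $N\ge2$ nodes. Node $i$ observes $\vu_{i,t}\in\mathbb R^M$, $M\ge2$, and
\[
d_{i,t}=\vu_{i,t}^T\vw^o_t+v_{i,t},\qquad \vw^o_{t+1}=\vw^o_t+\vq_t .
\]
The variables $\vu_{i,t}$, $v_{i,t}$, $\vq_t$ and $\vw^o_0$ are independent, zero-mean and Gaussian. The first three have covariances $\sigma_{u,i}^2\eye$, $\sigma_{v,i}^2$ and $\mathbf Q$. Put
\[
S_i=\sigma_{u,i}^2/\sigma_{v,i}^2\in(0,\infty),\qquad S=\textstyle\sum_iS_i,\qquad\gamma_i=S_i/S .
\]

In a \emph{single-bit protocol}, each node broadcasts one bit to its neighbors at each time $t$. The bit is a function of the node's data before $t$, the bits it received before $t$, and random seeds independent of the model. The estimate $\vw_{k,t}$ may also use the bits received at time $t$. Memory and computation are unrestricted. With $\tw_{k,t}=\vw^o_t-\vw_{k,t}$, the mean-square deviation (MSD) is $J_k=\Eb\|\tw_k\|^2$.

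We denote the adaptation rate by $\lambda$, and set $\delta=1-\lambda$ and $\eps=M\lambda$. The network, its variances and a constant $K\ge1$ are fixed, and $\TrQ\le KM\lambda^2$. This includes the stationary case $\mathbf Q=\mathbf 0$. Implied constants, written $C$, may depend on these fixed quantities but \emph{not on $M$ or $\lambda$}. We assume that $\eps$ is below a sufficiently small constant of this kind.

The \emph{tracking model} is the special case $\mathbf Q=\sigma_q^2\eye$ in which $\lambda$ is matched to the drift and $\vw^o_0$ has covariance $P\eye$:
\begin{equation}\label{match}
\lambda^2=\delta S\sigma_q^2,\qquad P=\sigma_q^2/\lambda=\lambda/(\delta S).
\end{equation}
Here $MP\asymp\eps$ and $M\TrQ\asymp\eps^2$. Let $\cY_t$ be generated by the seeds and the data of all nodes before $t$. The centralized Kalman estimate is $\vm_t=E[\vw^o_t|\cY_t]$. Using it $D$ iterations late raises its MSD by $D\,\TrQ$. We therefore measure a protocol by its \emph{equivalent delay}
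\[
D_k=\frac{\Eb\big[\|\tw_k\|^2-\|\vw^o-\vm\|^2\big]}{\TrQ}=\frac{\av{\vm-\vw_k}_2^2}{\TrQ}.
\]

\section{Compressive Diffusion}
Node $j$ keeps a local estimate $\vphi_{j,t}$, of which the other nodes use a constructed version $\va_{j,t}$. All recursions start at zero. Time is divided into frames of $n$ iterations, and in frame $\ell=\lfloor t/n\rfloor$
\begin{equation}\label{construct}
\vx_{j,\ell}=\vphi_{j,n\ell}-\hat\va_{j,\ell},\qquad
\hat\va_{j,\ell+1}=\hat\va_{j,\ell}+\eta_j\vzeta_{j,\ell},\qquad
\va_{j,t}=\hat\va_{j,\ell-L}.
\end{equation}
Sequences indexed by $\ell$ are regarded as constant over each frame. The codeword $\vzeta_{j,\ell}$ describes the direction $\hx=\vx/\|\vx\|$, which is a fixed unit vector if $\vx=\mathbf0$. We use three codes, each with fresh randomness in every frame.

\emph{Sign code} \cite{sk13,sk14}. Here $n=1$, $L=-1$ and $\vzeta=\vc\,\sign(\vc^T\hx)/\sqrt M$. The standard Gaussian vector $\vc$ is either common to all nodes or independent across them.

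\emph{Selection code.} Here $n=\lceil\log_2(2M)\rceil$ and $L=0$. Each node draws an independent, uniformly random orthonormal basis from a shared seed. Among the $2M$ signed basis vectors, $\vzeta$ is the one closest to $\hx$, and its index is sent during the frame. This use of an extreme coordinate follows \cite{crom}.

\emph{Relay code.} Here $n=2\lceil\log_2(4N+1)\rceil$, $L=2N$, the vector $\vc$ is common, and
\[
\vzeta_j=Z_j\,\vc\,\sign(\vc^T\hx_j)/\sqrt{MN\gamma_j}.
\]
The independent integers $Z_j$ equal $\lfloor\sqrt{N\gamma_j}\rfloor$ or $\lfloor\sqrt{N\gamma_j}\rfloor+1$, with $E Z_j^2=N\gamma_j$. Its transmission is described in Remark 3.1.

Let $E_\ell$ denote expectation given everything that precedes the draws of frame $\ell$. For each code, all moments of $\|\vzeta_j\|$ are $O(1)$, and rotational symmetry gives
\begin{equation}\label{code}
E_\ell\vzeta_j=\beta_j\hx_j,\qquad E_\ell\|\vzeta_j\|^2=1,\qquad E_\ell(\hx_j^T\vzeta_j)^2\lesssim\beta_j^2\asymp n/M .
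\end{equation}
For the sign code, $\beta_j^2=2/(\pi M)$. For the relay code, this value is multiplied by $(EZ_j)^2/(N\gamma_j)\le1$. For the selection code, $\hx^T\vzeta$ is distributed as $\|\vc\|_\infty/\|\vc\|$, so $\beta_j=E\|\vc\|_\infty/E\|\vc\|$ and $\beta_j^2\sim2\ln M/M$.

Write $\lambda_i=\mu_i\sigma_{u,i}^2$, where $\mu_i$ is the LMS step size, and $G_i=M\lambda_i^2/S_i$.

\head{Strategy A} is the single-bit diffusion of \cite{sk14} with confidence parameter $1-\kappa$. It uses the sign code and any row-stochastic matrix $\bm\Gamma=[\gamma_{ij}]$ supported on the graph:
\[
\vphi_{i,t+1}=\vw_{i,t}+\mu_i\vu_{i,t}(d_{i,t}-\vu_{i,t}^T\vw_{i,t}),\qquad
\vw_{i,t}=\vphi_{i,t}+\kappa\sum_{j\ne i}\gamma_{ij}(\va_{j,t}-\vphi_{i,t}).
\]
We assume $\lambda/K\le\lambda_i\le\lambda$, $0\le\kappa\le K\lambda$ and $1/K\le\eta_j/(\lambda\sqrt M)\le K$.

\head{Strategy B} takes $\lambda_i=\lambda$, $\eta_j^2=nG_j$ and
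\[
\vphi_{i,t+1}=\delta\vphi_{i,t}+\lambda\vw_{i,t}+\mu_i\vu_{i,t}(d_{i,t}-\vu_{i,t}^T\vw_{i,t}),\qquad
\vw_{i,t}=\gamma_i\vphi_{i,t}+\sum_{j\ne i}\gamma_j\va_{j,t}.
\]
It gives confidence $\delta$ to the local estimate but evaluates the error at the fully combined one. The construction errors then cancel from the mean of the update, in the spirit of error feedback \cite{stich}. With the sign or selection code, Strategy B needs a fully connected network.

\head{Remark 3.1:} With the relay code, Strategy B is a single-bit protocol on every connected network. Node $i$ needs only its own variables and $\sum_j\gamma_j\hat\va_j$. The increment of this sum is
\[
\lambda\sqrt{n/(NS)}\;\vc\sum_jZ_j\,\sign(\vc^T\hx_j).
\]
Since $\sum_jZ_j\le\sum_j\sqrt{N\gamma_j}+N\le2N$, every partial sum of these integers fits in half a frame. Fix a spanning tree of height $H<N$. A node at depth $h$ sends its subtree sum for frame $\ell$ in the first half of frame $\ell+H-h$. It forwards the total in the second half of frame $\ell+H+h$. Thus the lag $L=2N$ suffices.

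\section{Global Model}
Put $\mD_{i,t}=\mu_i\vu_{i,t}\vu_{i,t}^T-\lambda_i\eye$. Gaussian moments give $E\mD_{i,t}=\mathbf0$, $E\mD_{i,t}^2=(M+1)\lambda_i^2\eye$, and $\|\mD_{i,t}\vy\|_{L^p}\lesssim\lambda\sqrt M\|\vy\|$ for fixed $\vy$ and $p$. Also $E\|\mu_i\vu_{i,t}v_{i,t}\|^2=G_i$.

For Strategy B we set $\kappa=0$ in the following formulas. Both strategies satisfy
\begin{align}
\vphi_{i,t+1}&=\vphi_{i,t}+\vf_{i,t}+\mu_i\vu_{i,t}v_{i,t}+\mD_{i,t}\tw_{i,t},\label{inc}\\
\vf_{i,t}&=\lambda_i\tphi_{i,t}+(1-\lambda_i)\kappa\textstyle\sum_{j\ne i}\gamma_{ij}(\tphi_{i,t}-\ta_{j,t}),\nonumber
\end{align}
where $\tphi=\vw^o-\vphi$ and $\ta=\vw^o-\va$. With $\kappa_i=\kappa(1-\gamma_{ii})$, this gives
\begin{equation}\label{dev}
\tphi_{i,t+1}=(1-\lambda_i)\Big[(1-\kappa_i)\tphi_{i,t}+\kappa\sum_{j\ne i}\gamma_{ij}\ta_{j,t}\Big]+\vq_t-\mu_i\vu_{i,t}v_{i,t}-\mD_{i,t}\tw_{i,t}.
\end{equation}

We repeatedly use two filter bounds. If $Y_t=\sum_sg_{t,s}X_s$ with deterministic $|g_{t,s}|\le g_{t-s}$, then
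\begin{equation}\label{filt}
\av Y_p\le\Big(\sum_ig_i\Big)\av X_p,\qquad
\av Y_p\le C_p\Big(\sum_ig_i^2\Big)^{1/2}\av X_p .
\end{equation}
The first holds for $p\ge1$ by Minkowski's inequality. The second holds for martingale differences and $p\ge2$, by Burkholder's inequality \cite{burk} in the form $\|\sum_sX_s\|_{L^p}^2\le C_p^2\sum_s\|X_s\|_{L^p}^2$.

For the tracking model, define $\vg_t=\sum_i\vu_{i,t}v_{i,t}/\sigma_{v,i}^2$ and
\begin{equation}\label{oracle}
\vz_{t+1}=\delta\vz_t+\lambda(\vw^o_t+\vg_t/S),\qquad\vz_0=\mathbf0,\qquad\ve_t=\vw^o_t-\vz_t .
\end{equation}
No node can compute $\vz_t$, but it separates the statistical error from the communication error. For any sequence $\vy$, let $\cL_{s,t}(\vy)=\sum_{a=s}^{t-1}\delta^{a-s}(\vy_{a+1}-\vy_a)$. The absolute values of the coefficients of $\vy_s,\dots,\vy_t$ in this sum add up to at most $2$.

\head{Lemma 1:} {\em In the tracking model, $E[\ve_s-\cL_{s,t}(\vz)|\cY_t]=\mathbf0$ for $s\le t$. In particular $\vm_t=E[\vz_t|\cY_t]$, and every $\cY_t$-measurable $\vw$ satisfies
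\begin{equation}\label{pyth}
E\|\vw^o_t-\vw\|^2=MP+E\|\vz_t-\vw\|^2 .
\end{equation}}

{\em Proof:} The vectors $\vg_t$ are white with covariance $S\eye$. By \eqref{match}, recursion \eqref{oracle} is the linear least-squares predictor from the pseudo-observations $\vw^o_a+\vg_a/S$. Hence $E\ve_t\ve_t^T=P\eye$ and $E\ve_t^T\vz_t=0$. Its innovations $(\vz_{a+1}-\vz_a)/\lambda$ are white with covariance $(P/\lambda)\eye$. Their cross-covariance with $\ve_s$ is $\delta^{a-s}P\eye$ for $a\ge s$ and zero for $a<s$. So $\vy=\ve_s-\cL_{s,t}(\vz)$ is uncorrelated with the pseudo-observations before $t$.

The vector $\vy$ is a linear combination of $\vw^o_0$, the $\vq_a$ and the $\vg_a$, with scalar coefficients. Let $\chi_a$ be the coefficient of $\vg_a$, and write $E[\vy(\vw^o_a)^T]=\psi_a\eye$. We have just shown that $\psi_a+\chi_a=0$ for $a<t$. Given all regressors, $\vy$ and the $d_{i,a}$ are jointly Gaussian with zero mean. Their cross-covariance is $(\psi_a+\chi_a)\vu_{i,a}=\mathbf0$, which proves the first claim. Taking $s=t$ and expanding $\|\ve_t+\vz_t-\vw\|^2$ proves the rest. \hfill$\square$

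\medskip
The term $MP$ is the posterior Cram\'er--Rao bound \cite{pcrb}, and \eqref{pyth} gives its exact remainder. For Strategy B, summing \eqref{inc} with weights $\gamma_i$ yields $\sum_i\gamma_i\vphi_{i,t}=\vz_t+\vr_t$ and
\begin{equation}\label{split}
\vw_{k,t}=\vz_t+\vr_t-\vom_{k,t},\qquad
\vr_{t+1}=\delta\vr_t+\sum_i\gamma_i\mD_{i,t}\tw_{i,t},\qquad
\vom_{k,t}=\sum_{j\ne k}\gamma_j(\vphi_{j,t}-\va_{j,t}).
\end{equation}

\section{Single-Bit Diffusion with Gaussian Regressors}
The construction step has bounded strength, so the usual mean-square contraction argument does not apply to it. We first establish stability in a higher moment.

\head{Lemma 2:} {\em For both strategies, $\av{\tphi_i}_6$, $\av{\ta_i}_6$, $\av{\tw_i}_6$ and $\av{\vx_i}_6$ are $O(\sqrt\eps)$.}

{\em Proof:} See Appendix A. \hfill$\square$

\medskip
We next show that the construction error stays near a sphere, on which the mean of its update is linear. Define
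\[
\rho_j=\frac{\eta_j^2+nG_j}{2\beta_j\eta_j},\qquad\alpha_j=\frac{\beta_j\eta_j}{\rho_j},\qquad\theta=\sqrt\eps+(n/M)^{1/4}.
\]
Then $\rho_j\asymp\eps$, $\alpha_j\asymp n/M$, $\alpha_j\le1$ and $\eta_j^2\asymp\alpha_j\rho_j^2$. For Strategy B, $\rho_j=\eta_j/\beta_j$ and $\alpha_j=\beta_j^2$. Let $\vx^\circ_{j,0}=\mathbf0$ and
\[
\vx^\circ_{j,\ell+1}=(1-\alpha_j)\vx^\circ_{j,\ell}+\vnu_{j,\ell},\qquad
\vnu_{j,\ell}=\sum_{t\in\text{frame }\ell}\mu_j\vu_{j,t}v_{j,t}-\eta_j(\vzeta_{j,\ell}-\beta_j\hx_{j,\ell}).
\]
The $\vnu_{j,\ell}$ are martingale differences with $E_\ell\|\vnu_{j,\ell}\|^2=(2\alpha_j-\alpha_j^2)\rho_j^2$. Therefore $E\|\vx^\circ_{j,\ell}\|^2\to\rho_j^2$.

\head{Lemma 3:} {\em For both strategies,
\[
\av{\|\vx_j\|-\rho_j}_2+\av{\vx_j-\vx_j^\circ}_2+\av{\vphi_j-\va_j-\vx_j^\circ}_2\lesssim\eps\theta .
\]
For Strategy B and $i\ne j$, also $\Eb[\vx_i^{\circ T}\vx_j^\circ]=O(\eps^2\theta)$.}

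{\em Proof:} See Appendix B. \hfill$\square$

\section{Steady-State Analysis}
Let $\mathbf B=\mathrm{diag}\{1-\lambda_i\}\big((1-\kappa)\eye+\kappa\bm\Gamma\big)$, and let the $N\times N$ matrix $\mathbf X$ solve
\[
\mathbf X=\mathbf B\mathbf X\mathbf B^T+\TrQ\mathbf 1\mathbf 1^T+\mathrm{diag}\{G_i\}.
\]

\head{Theorem 1:} {\em Strategy A satisfies
\[
J_i=X_{ii}\big(1+O(\sqrt\eps)\big),\qquad
\Eb\|\vphi_j-\va_j\|^2=\frac{\pi M}{8}\,\frac{(\eta_j^2+G_j)^2}{\eta_j^2}\big(1+O(\theta)\big),
\]
with $X_{ii}\asymp\eps$. If $\vw_i^{\rm full}$ is the estimate obtained from the same data with each $\va_j$ replaced by $\vphi_j$, then $\av{\vw_i-\vw_i^{\rm full}}_2^2=O(\eps^2)$.}

{\em Proof:} The second formula follows from Lemma 3. Substituting $\ta_j=\tphi_j+(\vphi_j-\va_j)$ in \eqref{dev} gives a linear recursion with matrix $\mathbf B$. The entries of $\mathbf B^s$ lie in $[0,(1-\lambda/K)^s]$. Let $\tphi^\circ_i$ be the response to the initial state and the inputs $\vq_t-\mu_i\vu_{i,t}v_{i,t}$. Then $E\|\tphi^\circ_{i,t}\|^2\to X_{ii}\lesssim\eps$, and $X_{ii}\ge G_i/(1-B_{ii}^2)\gtrsim\eps$.

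Two inputs remain. The martingale differences $\mD_i\tw_i$ have norm $O(\lambda\sqrt{M\eps})$ by Lemma 2. The terms $\kappa(\vphi_j-\va_j)$ have norm $O(\lambda\eps)$ by Lemma 3. By \eqref{filt}, each contributes $O(\eps)$. Since $\av{\tw_i-\tphi_i}_2\lesssim\kappa\sqrt\eps$, we obtain $\av{\tw_i-\tphi_i^\circ}_2\lesssim\eps$, which gives $J_i$.

Full diffusion obeys the same estimate. For it $\ta_j=\tphi_j$, so \eqref{gain1} in Appendix A alone gives its moment bound. The triangle inequality proves the last claim. \hfill$\square$

\head{Remark 6.1:} The second formula is explicit in the construction error, which \cite{sk14} determines numerically. It is minimized by $\eta_j^2=G_j$, where its leading term equals $\pi MG_j/2$.

\section{Tracking Performance}
We now work in the tracking model and resolve the $O(\eps^2)$ term, which contains the cost of communication.

\head{Theorem 2:} {\em Strategy B, with any of the three codes, satisfies
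\[
J_k=MP+\TrQ\Big[\frac{M+1}2\sum_j\gamma_j^2+\sum_{j\ne k}\gamma_j\frac n{\beta_j^2}+O(M\theta)\Big].
\]}

{\em Proof:} By \eqref{pyth} and \eqref{split}, $J_k=MP+\Eb\|\vr-\vom_k\|^2$. Lemmas 2 and 3 and \eqref{filt} give
\begin{equation}\label{small}
\av\vr_6\lesssim\eps,\qquad\av{\vz-\vw_k}_2\lesssim\eps .
\end{equation}
Thus $J_i=MP+O(\eps^2)$ for all $i$. We insert this in the exact relation
\[
E\|\vr_{t+1}\|^2=\delta^2E\|\vr_t\|^2+(M+1)\lambda^2\textstyle\sum_i\gamma_i^2E\|\tw_{i,t}\|^2 .
\]
Since $\lambda MP=\TrQ$, the result is $\Eb\|\vr\|^2=\frac12(M+1)\TrQ\sum_i\gamma_i^2+O(\eps^3)$.

By Lemma 3, $\vom_k$ is within $O(\eps\theta)$ of $\sum_{j\ne k}\gamma_j\vx_j^\circ$, and
\begin{equation}\label{omega}
\Eb\|\vom_k\|^2=\sum_{j\ne k}\gamma_j^2\rho_j^2+O(\eps^2\theta)=\delta\,\TrQ\sum_{j\ne k}\gamma_j\frac n{\beta_j^2}+O(\eps^2\theta).
\end{equation}
Finally, $\vr$ is a deterministic linear combination of the martingale differences $\mD_{i,t}\tw_{i,t}$. These are orthogonal to every $\vzeta_j-\beta_j\hx_j$, which is drawn at a different step. They are orthogonal to every $\vu_{j,s}v_{j,s}$, because $v_{j,s}$ is fresh and has zero mean. Hence $E\vr^T\vx_j^\circ=0$, and the cross term is $O(\eps^2\theta)$. \hfill$\square$

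\medskip
To compare with the Kalman filter itself, put $\hat\vr_t=E[\vr_t|\cY_t]$. Since $\vz_t+\vr_t$ is $\cY_t$-measurable, Lemma 1 gives
\begin{equation}\label{kal}
\vz_t-\vm_t=\hat\vr_t-\vr_t,\qquad\vw_{k,t}-\vm_t=\hat\vr_t-\vom_{k,t}.
\end{equation}

\head{Lemma 4:} {\em For every integer $W\ge1$, $\av{\vr_t-\vr_{t-W}}_2+\av{\hat\vr_t-\hat\vr_{t-W}}_2\lesssim\eps\sqrt{\lambda W}$.}

{\em Proof:} Let $\vy$ be $\vr$ or $\hat\vr$. By \eqref{split}, $\vy_t-\delta^W\vy_{t-W}$ is orthogonal to $\vy_{t-W}$. Its mean square is therefore $E\|\vy_t\|^2-\delta^{2W}E\|\vy_{t-W}\|^2$. By \eqref{small}, $\av\vy_6\lesssim\eps$, so $E\|\vy_t\|^2=o(t)$. The time average thus telescopes to at most $(1-\delta^{2W})\av\vy_2^2\lesssim\lambda W\eps^2$. It remains to use $1-\delta^W\le\sqrt{\lambda W}$. \hfill$\square$

\head{Theorem 3:} {\em Fix the network, and let $M\to\infty$ and $\eps\to0$ at any relative speed. The $o(1)$ terms below do not depend on the protocol.
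\begin{itemize}
\item[a)] Every single-bit protocol satisfies, at every node,
\[
D_k\ge(1-o(1))\,\frac{(1-\gamma_k)M}{2\ln2}.
\]
\item[b)] On a fully connected network, one protocol satisfies, at all nodes,
\[
D_k\le(1+o(1))\,\frac{(1-\gamma_k)M}{2\ln2}.
\]
\item[c)] On every connected network, Strategy B with the relay code satisfies, at all nodes,
\[
D_k\le\big(4\pi\lceil\log_2(4N+1)\rceil+\tfrac12+o(1)\big)M .
\]
\end{itemize}}

{\em Proof:} a) Fix $W\le t$. Let $\Xi$ consist of the seeds, the whole path $\vw^o$, all noises $v_{j,s}$, and the regressors before $t-W$. Let $U_j$ be the regressors of node $j$ in $[t-W,t)$. Then $\mathbf R_{t-W}=\vz_{t-W}-\vm_{t-W}$ is a function of $\Xi$. By \eqref{oracle}, $\vz_t$ is a function of $\Xi$ plus $\sum_j\vy_{j,t}$, where
\[
\vy_{j,t-W}=\mathbf0,\qquad\vy_{j,s+1}=\delta\vy_{j,s}+\frac{\lambda v_{j,s}}{S\sigma_{v,j}^2}\vu_{j,s}.
\]

Let $\mathcal B$ be all bits sent up to time $t$. Given $\Xi$, the $U_j$ are independent, and each bit of node $j$ is a function of $U_j$ and earlier bits. Each value of $\mathcal B$ therefore corresponds to a product set of $(U_1,\dots,U_N)$. This is the rectangle property of protocols \cite{kn}. Hence the $U_j$ remain independent given $(\Xi,\mathcal B)$. Since $\vw_{k,t}$ is a function of $(\Xi,\mathcal B,U_k)$,
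\begin{equation}\label{rect}
E\|\vz_t-\mathbf R_{t-W}-\vw_{k,t}\|^2\ge\sum_{j\ne k}E\big\|\vy_{j,t}-E[\vy_{j,t}|\Xi,\mathcal B]\big\|^2 .
\end{equation}

We bound each term by the entropy-power recursion used for one observer in \cite{khina}. Fix the values of $\Xi$ and of all $U_i$ with $i\ne j$. The extra conditioning can only lower the error. Now $\mathcal B$ is determined by the bits of node $j$. Let $b^s$ be those bits up to time $s$, and let
\[
\mathcal N_s=(2\pi e)^{-1}\exp\big(2h(\vy_{j,s}|b^s)/M\big),\qquad\mathcal N_{t-W}=0,
\]
where $h$ is differential entropy under this conditional law. The regressor $\vu_{j,s}$ is independent of $(\vy_{j,s},b^s)$. By the conditional entropy-power inequality \cite{berg}, adding an independent Gaussian vector of covariance $\sigma^2\eye$ raises the entropy power by at least $\sigma^2$. One more bit lowers $h$ by at most $\ln2$. Thus
\[
\mathcal N_{s+1}\ge4^{-1/M}\Big(\delta^2\mathcal N_s+\frac{\lambda^2\gamma_j}S\,\frac{v_{j,s}^2}{\sigma_{v,j}^2}\Big).
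\]
Gaussian laws maximize entropy, so any estimate of $\vy_{j,t}$ from $b^t$ has mean-square error at least $M\mathcal N_t$. Iterating, taking expectations and using \eqref{match}, we find that \eqref{rect} is at least
\begin{equation}\label{conv}
(1-\gamma_k)\,\delta\,\TrQ\,\frac{1-(\delta^24^{-1/M})^W}{4^{1/M}-\delta^2}.
\end{equation}

Choose $W=\lceil M/\sqrt\eps\rceil$. The fraction in \eqref{conv} is then $(1+o(1))M/(2\ln2)$. The process $\mathbf R=\vz-\vm$ depends on neither the protocol nor the graph. We may therefore apply \eqref{kal} and Lemma 4, for Strategy B on a fully connected network, to get $\av{\mathbf R_t-\mathbf R_{t-W}}_2\lesssim\eps^{5/4}$. This is $o(\sqrt{M\TrQ})$. As $\vm_t-\vw_{k,t}=\vz_t-\mathbf R_t-\vw_{k,t}$, the triangle inequality proves a).

b) Use Strategy B with the selection code, for which $n/\beta_j^2\sim M/(2\ln2)$. By \eqref{kal} and \eqref{omega}, it suffices to subtract $\hat\vr_t$ from each estimate with error $o(\eps)$. Appendix C does this with a vanishing fraction of the bits.

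c) Lemma 1 gives $D_k\TrQ\le J_k-MP$. Since $Z_j\le\sqrt{N\gamma_j}+1$, we have $EZ_j\ge N\gamma_j/(\sqrt{N\gamma_j}+1)$. Hence
\[
\sum_j\frac{\gamma_j}{\beta_j^2}\le\frac{\pi M}{2N}\sum_j\big(\sqrt{N\gamma_j}+1\big)^2\le2\pi M,
\]
and Theorem 2 completes the proof. \hfill$\square$

\head{Remark 7.1:} Take $W=t$, so that $\mathbf R_0=\mathbf0$, and use \eqref{pyth}. This shows that $E\|\tw_{k,t}\|^2$ exceeds $MP$ by at least \eqref{conv} for every $M$, $\lambda$ and $t$, with no smallness assumption. Both this bound and part a) cover the single-bit strategy of \cite{sk14} with any step sizes and any adaptive confidence parameter.

\head{Remark 7.2:} On a fully connected network, the best single-bit protocol exceeds the Kalman MSD by the fraction $(1+o(1))(1-\gamma_k)\eps/(2\ln2)$. The sign code has $n/\beta_j^2=\pi M/2$, so its communication term in Theorem 2 is $\pi\ln2\approx2.18$ times the optimum.

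\section{Conclusion}
We have replaced the approximate steady-state and tracking analysis of single-bit diffusion with proved formulas. For slow drift and long filters, we have also found the exact cost of one bit per iteration on fully connected networks.

Several questions are not settled here. Our upper bounds concern long-run averages and do not give the transient learning curve. Theorem 1 requires $\kappa=O(\lambda)$, and the error constants depend on the network. The optimal protocol uses the signal-to-noise profile and $M\times M$ local statistics. On other topologies, the optimal delay is located only between the bounds in parts a) and c) of Theorem 3.

\appendices
\section{Proof for Lemma 2}
Fix $p\ge6$ such that $\vartheta(32p)^{1/p}<1$, where $\vartheta=K^2/(1+K^2)$. In this proof, $\av\cdot_p$ is taken over a finite horizon $T$ that is a multiple of $n$, and $o(1)$ refers to $T\to\infty$. All these norms are finite, and \eqref{filt} applies to them. Put $F=\max_i\av{\tphi_i}_p$ and $A=\max_j\av{\ta_j}_p$.

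Each $\tw_i$ is a convex combination of $\tphi_i$ and the $\ta_j$. So the last three terms of \eqref{dev} are martingale differences of norm $O(\lambda\sqrt M(1+F+A))$. The gain from the $\ta_j$ to $\tphi_i$ is
\[
\frac{(1-\lambda_i)\kappa_i}{\lambda_i+(1-\lambda_i)\kappa_i}\le\vartheta .
\]
By \eqref{filt},
\begin{equation}\label{gain1}
F\le\vartheta A+C\sqrt\eps\,(1+F+A)+o(1).
\end{equation}

Fix $j$ and drop that index. Let $\vy_\ell=\vw^o_{n\ell}-\hat\va_\ell$ and $\bm\Phi_\ell=\tphi_{n\ell}$, so that $\vx=\vy-\bm\Phi$. If $\|\bm\Phi\|\le(1-1/p)\|\vy\|$, then
\[
\vy^T\hx\ge\|\vy\|\frac{\|\vy\|-\|\bm\Phi\|}{\|\vy\|+\|\bm\Phi\|}\ge\frac{\|\vy\|}{2p}.
\]
Otherwise $\|\vy\|^p\le4\|\bm\Phi\|^p$. In both cases,
\[
\|\vy\|^{p-1}\vy^T\hx\ge\|\vy\|^p/(2p)-8\|\bm\Phi\|^p .
\]

The increment of $\vy$ has conditional mean $-\alpha\rho\hx$ and conditional $L^{p+1}$ norm $O(\eta)$. Recall that $\eta^2\asymp\alpha\rho^2$. Taylor's formula and Young's inequality give
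\begin{align*}
E_\ell\|\vy_{\ell+1}\|^{p+1}-\|\vy_\ell\|^{p+1}
&\le-(p+1)\alpha\rho\|\vy\|^{p-1}\vy^T\hx+C(\eta^2\|\vy\|^{p-1}+\eta^{p+1})\\
&\le(p+1)\alpha\rho\big[-\|\vy\|^p/(4p)+8\|\bm\Phi\|^p+C\rho^p\big].
\end{align*}
Summing over $\ell$ yields $\av\vy_p\le(32p)^{1/p}\av{\bm\Phi}_p+C\eps+o(1)$.

Since $n\lesssim M$, \eqref{dev} and \eqref{filt} give $\av{\bm\Phi-\tphi}_p\lesssim\eps(1+F+A)$. Since $L$ is bounded, $\av{\ta-\vy}_p\lesssim\eta\lesssim\eps$. Hence
\[
A\le(32p)^{1/p}F+C\eps(1+F+A)+o(1).
\]
With \eqref{gain1} and the choice of $p$, this gives $F+A\le C\sqrt\eps+o(1)$ for small $\eps$. The bounds on $\tw_i$ and $\vx=\vy-\bm\Phi$ follow. \hfill$\square$

\section{Proof for Lemma 3}
\emph{Concentration of the norm.} Drop the index $j$. By \eqref{construct} and \eqref{inc}, $\vx_{\ell+1}-\vx_\ell=\vh=\vh_0+\vh_1+\vh_2$, where
\[
\vh_0=-\eta\vzeta+\sum\mu\vu_tv_t,\qquad\vh_1=\sum\mD_t\tw_t,\qquad\vh_2=\sum\vf_t,
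\]
and the sums run over the frame. By \eqref{code},
\[
E_\ell\vh_0=-\alpha\rho\hx,\qquad E_\ell\|\vh_0\|^2=2\alpha\rho^2,\qquad E_\ell(\hx^T\vh_0)^2\lesssim\alpha\eta^2 .
\]
Also $E_\ell\vh_1=\mathbf0$. Lemma 2 and \eqref{filt} give
\[
\av{\vh_0}_6\lesssim\eta,\qquad\av{\vh_1}_6\lesssim\eta\sqrt\eps,\qquad\av{\vh_2}_6\lesssim n\lambda\sqrt\eps\asymp\alpha\rho\sqrt\eps\le\eta\sqrt\eps .
\]

Let $\xi=\|\vx\|-\rho$ and $\Lambda=\av\xi_2$. By Lemma 2, $\Lambda\le\av\xi_6\lesssim\sqrt\eps$. The function $V(\vx)=\|\vx\|^3/3-\rho\|\vx\|^2/2$ is bounded below. Its gradient is $\xi\vx$, and its Hessian $\xi\eye+\|\vx\|\hx\hx^T$ is Lipschitz with an absolute constant. Therefore
\[
V(\vx+\vh)-V(\vx)\le\xi\big(\vx^T\vh+\tfrac12\|\vh\|^2\big)+\tfrac12\|\vx\|(\hx^T\vh)^2+C\|\vh\|^3 .
\]
The main part of the right side has conditional mean
\[
\xi\,E_\ell\big[\vx^T(\vh_0+\vh_1)+\tfrac12\|\vh_0\|^2\big]=-\alpha\rho\,\xi^2 .
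\]
H\"older's inequality bounds the other parts:
\begin{align*}
\av{\xi\,\vx^T\vh_2}_1&\le\rho\Lambda\av{\vh_2}_2+\Lambda^{3/2}\av\xi_6^{1/2}\av{\vh_2}_6\lesssim\alpha\rho\big(\rho\Lambda\sqrt\eps+\Lambda^{3/2}\eps^{3/4}\big),\\
\av{\xi(\|\vh\|^2-\|\vh_0\|^2)}_1&\lesssim\Lambda\eta^2\sqrt\eps,\qquad
\av{\|\vx\|(\hx^T\vh)^2}_1\lesssim(\rho+\Lambda)\eta^2(\alpha+\eps),\qquad\av\vh_3^3\lesssim\eta^3 .
\end{align*}
Average over $\ell$ and divide by $\alpha\rho^3$. Since $\rho\asymp\eps$, the ratio $y=\Lambda/\rho$ satisfies
\[
y^2\lesssim y\sqrt\eps+y^{3/2}\eps^{1/4}+(1+y)(\alpha+\eps)+\sqrt\alpha .
\]
Young's inequality gives $y^2\lesssim\eps+\sqrt\alpha$, that is, $\Lambda\lesssim\eps\theta$.

\emph{Linearization.} Since $\vx=(\rho+\xi)\hx$ and $\vnu=\vh_0+\alpha\rho\hx$, we have exactly
\[
\vx_{\ell+1}=(1-\alpha)\vx_\ell+\vnu_\ell+\alpha\xi_\ell\hx_\ell+\vh_1+\vh_2 .
\]
By \eqref{filt}, $\av{\vx-\vx^\circ}_2\lesssim\Lambda+\av{\vh_1}_2/\sqrt\alpha+\av{\vh_2}_2/\alpha\lesssim\eps\theta$. The motion of $\vphi$ within a frame and the lag $L$ give $\av{\vphi-\va-\vx}_2\lesssim\eta\lesssim\eps\theta$.

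\emph{Distinct nodes.} Let $Y_\ell=\vx_{i,\ell}^{\circ T}\vx_{j,\ell}^\circ$. If the codes are drawn independently, $EY_\ell=0$. Otherwise $\vc$ is common and $\beta_i^2,\beta_j^2\asymp1/M$.

Put $\chi=\hx_i^T\hx_j$. The norm of $\vc$ is independent of its direction, and the product $\sign(\vc^T\hx_i)\sign(\vc^T\hx_j)$ has mean $(2/\pi)\arcsin\chi$ by the arcsine law. So $E_\ell\vzeta_i^T\vzeta_j$ is this mean times a factor in $[0,1]$. Both $E_\ell\vzeta_i^T\vzeta_j$ and $\beta_i\beta_j\chi$ have the sign of $\chi$ and modulus at most $|\chi|$. Thus $b_\ell=E_\ell\vnu_i^T\vnu_j$ satisfies
\[
|b_\ell|\le\eta_i\eta_j|\chi|=\beta_i\beta_j\rho_i\rho_j|\chi| .
\]
The first two steps give $\av{\rho_j\hx_j-\vx_j^\circ}_2\lesssim\eps\theta$. Hence $\av b_1\le\beta_i\beta_j(\av Y_1+C\eps^2\theta)$.

Now write $Y_{\ell+1}=(1-\beta_i^2)(1-\beta_j^2)Y_\ell+b_\ell+X_\ell$, where $X_\ell$ is a martingale difference. The conditional covariance of $\vnu_j$ is at most $(2\eta_j^2/M)\eye$. Also $\av{\vnu_j}_4^2\lesssim\eta_j^2\asymp\eps^2/M$. Together these give $\av X_2\lesssim\eps^2/M$. Since $\beta_i^2,\beta_j^2\le2/3$,
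\[
1-(1-\beta_i^2)(1-\beta_j^2)\ge\tfrac43\beta_i\beta_j .
\]
Then \eqref{filt} yields $\av Y_1\le\frac34\av Y_1+C\eps^2\theta+C\eps^2/\sqrt M$. As $\av Y_1$ is finite, it is $O(\eps^2\theta)$. \hfill$\square$

\section{Proof for Theorem 3b}
Let $n_0=\lceil\log_2(2M)\rceil$, and lengthen the frames of the selection code to $n=n_0+\lceil\sqrt\eps\,n_0\rceil$. Condition \eqref{code} still holds, and $n/\beta_j^2\sim M/(2\ln2)$. The spare bits carry a correction that is applied only to the output. The recursions of Strategy B are unchanged.

Put $\tau=\eps^{1/6}$, $W=\lceil\tau/\lambda\rceil$ and $t_a=t_0+aW$. The shared offset $t_0$ is uniform on $\{0,\dots,W-1\}$ and independent of everything else. At time $t_b$, node $i$ computes
\[
\bm\psi_{i,b}=\sum_{0\le a<b}\delta^{t_b-t_a}\mathbf H_{i,a}\,\cL_{t_a,t_b}(\vw_i),\qquad
\mathbf H_{i,a}=\sum_{t_a\le s<t_{a+1}}\mD_{i,s}.
\]
It broadcasts a quantized version during $[t_b,t_{b+1})$. For $t\in[t_{b+1},t_{b+2})$, node $k$ outputs $\vw_{k,t}$ minus the quantized version of $\sum_i\gamma_i\bm\psi_{i,b}$.

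For each large $t$, the lag $t-t_b$ is uniform on $[W,2W)$ and independent of Strategy B. So sampling any of its processes at $t_b$, or a fixed time before $t_b$, does not increase $\av\cdot_p$. We bound four errors.

\emph{1) Age of the correction.} Lemma 4 gives $\av{\hat\vr_t-\hat\vr_{t_b}}_2\lesssim\eps\sqrt\tau$.

\emph{2) Freezing the error over a block.} Let $\vr^\circ_b=\sum_i\gamma_i\sum_{a<b}\delta^{t_b-t_a}\mathbf H_{i,a}\ve_{t_a}$. The times before $t_0$ contribute a term to $\vr_{t_b}$ that vanishes as $b\to\infty$. Apart from it, $\vr_{t_b}-\vr_b^\circ$ is a sum of the orthogonal terms
\[
\gamma_i\delta^{t_b-1-s}\mD_{i,s}\big(\tw_{i,s}-\delta^{s+1-t_a}\ve_{t_a}\big),\qquad t_a\le s<t_{a+1}.
\]
We have $\av{\tw_i-\ve}_2\lesssim\eps$ by \eqref{small}, and $E\|\ve_s-\delta^{s+1-t_a}\ve_{t_a}\|^2\lesssim\tau\eps$ by \eqref{oracle}. Hence
\[
\av{\vr_{t_b}-\vr_b^\circ}_2^2\lesssim M\lambda^2\cdot\lambda^{-1}(\eps^2+\tau\eps)\lesssim\tau\eps^2 .
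\]
The same bound holds for $\av{\hat\vr_{t_b}-E[\vr_b^\circ|\cY_{t_b}]}_2^2$.

\emph{3) Replacing $\vz$ by the local estimate.} The $\mathbf H_{i,a}$ are $\cY_{t_b}$-measurable, so Lemma 1 gives
\begin{equation}\label{repl}
E[\vr_b^\circ|\cY_{t_b}]-\sum_i\gamma_i\bm\psi_{i,b}=\sum_i\gamma_i\sum_{a<b}\delta^{t_b-t_a}E\big[\mathbf H_{i,a}\cL_{t_a,t_b}(\vz-\vw_i)\,\big|\,\cY_{t_b}\big].
\end{equation}
For $W\ge M$, the singular values of a $W\times M$ standard Gaussian matrix lie within $\sqrt M+x$ of $\sqrt W$ with probability at least $1-2e^{-x^2/2}$ \cite{ds}. So $\|\mathbf H_{i,a}\|$ has $L^6$ norm $O(\lambda\sqrt{WM})=O(\sqrt\eps)$.

By \eqref{small}, Lemma 2 and $\av\ve_6\lesssim\sqrt\eps$,
\[
\av{\vz-\vw_i}_3\le\av{\vz-\vw_i}_2^{1/2}\av{\vz-\vw_i}_6^{1/2}\lesssim\eps^{3/4}.
\]
The operator $\cL$ at most doubles this norm, and $\sum_a\delta^{t_b-t_a}\lesssim1/\tau$. By H\"older's inequality, \eqref{repl} has norm $\av\cdot_2\lesssim\eps^{5/4}/\tau$.

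\emph{4) Quantization.} Write $\cL(\vw_i)=\cL(\vw^o)-\cL(\tw_i)$. The first term is Gaussian with mean square at most $\TrQ/(1-\delta^2)\lesssim\eps$. By Lemma 2, the second also has $\av\cdot_6\lesssim\sqrt\eps$. As in step 3, this gives $\av{\bm\psi_i}_3\lesssim\eps/\tau$.

Let $A=\tau^{-4}$. The ball of radius $A\eps$ has an $(\eps/A)$-net that contains $\mathbf0$ and has at most $(1+2A^2)^M$ points. The node sends the nearest net point if $\bm\psi_{i,b}$ is in the ball, and $\mathbf0$ otherwise. The squared error is at most $\eps^2/A^2+\|\bm\psi_{i,b}\|^3/(A\eps)$, whose average is $O(\tau\eps^2)$.

This message needs $O(M\log(1/\eps))$ bits. A block has at least $\sqrt\eps\,W/3-2n_0\ge M\eps^{-1/3}/3-2n_0$ spare bits, which is enough for small $\eps$.

Each of the four errors is $O(\eps^{13/12})$. By \eqref{kal}, the corrected output differs from $\vm_t$ by $-\vom_{k,t}$ plus a term of norm $O(\eps^{13/12})=o(\sqrt{M\TrQ})$. Equation \eqref{omega} completes the proof. \hfill$\square$

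\end{document}
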